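\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cms}{\textsc{cms}}

\title{On the Approximability Landscape of Conditional Approval Voting\\ under Incentive Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minisum outcome of an election with conditional approval ballots is NP-hard to find, and approximating it can destroy the incentive properties of the rule. We determine what it costs to keep them. Fix a ballot format with finitely many categories of issues and types of statements that treats the alternatives of each issue symmetrically. We define a threshold $\alpha$ and give, for every $\epsilon>0$, a polynomial-time randomized rule that attains an $\alpha-\epsilon$ fraction of the optimal total satisfaction. The rule is truthful in expectation with payments, and no group can raise its total expected satisfaction by abstaining. Assuming the Unique Games Conjecture and $\mathrm{NP}\neq\mathrm{RP}$, no polynomial-time rule with either property exceeds $\alpha$. For constraint satisfaction problems with this symmetry, this is a counterpart of Raghavendra's theorem under incentive constraints. Under the same assumptions, no truthful polynomial-time rule has a better ratio than a uniformly random outcome once an issue may depend on any two others. In contrast, for two tiers of binary issues linked by agree/disagree statements, the threshold is exactly $\frac12+\frac1{2K_G}$, where $K_G$ is Grothendieck's constant.
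\end{abstract}

\section{Introduction}

A town is voting on its plans for next year. Grace would welcome a tram line, provided that the main street is closed to cars. Hassan wants a new library only if the old one is sold. Irene wants a swimming pool exactly when the ice rink is rejected. An ordinary approval ballot records none of these opinions. The conditional ballots of Barrot and Lang \cite{bl16} record all three, and the \emph{Conditional Minisum} rule (\cms) then selects an outcome of maximum total satisfaction.

Computing that outcome is NP-hard \cite{bl16}. Markakis and Papasotiropoulos gave approximation algorithms for special cases \cite{mp20} and an exact algorithm for dependencies of bounded treewidth \cite{mp21}, and Brill et al.\ \cite{bmpp} studied proportional rules. Our starting point is the work of Amanatidis, Lampis, Markakis and Papasotiropoulos \cite{almp}. They proved strong lower bounds for exact computation, and asked which restrictions an organizer could impose on individual ballots in order to escape them. They found two: group-dichotomous ballots and, for constantly many voters, dependency graphs with in-degree one and bounded vertex cover number. The first excludes Irene's ballot, and the second excludes a town.

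Beyond such cases it is natural to approximate. Maximizing total satisfaction is a constraint satisfaction problem (CSP), and Raghavendra's theorem \cite{rag08} identifies the best approximation ratio of every CSP under the Unique Games Conjecture (UGC). However, an approximation algorithm that is used in an election is a voting rule in its own right. Exact optimization gives \cms\ two properties that such a rule need not inherit. No group of voters gains by staying home, so there is no no-show paradox \cite{moulin,bbh}. Moreover, where payments are available, Vickrey--Clarke--Groves (VCG) payments make sincere voting a dominant strategy.

The tension between incentives and computation is a central subject of algorithmic mechanism design. Optimizing exactly over a fixed set of lotteries gives truthful mechanisms for packing problems \cite{ls11} and for coverage and related valuations \cite{dry}. Feige and Jozeph \cite{fj} studied simple algorithms for directed cuts, motivated by agents who each own one edge. On the negative side, truthfulness is known to reduce the achievable ratio for public projects and auctions with submodular valuations, both for deterministic \cite{pss} and for randomized mechanisms \cite{duv,dov}. These results concern particular classes of valuations. We ask for a general answer: \emph{given the statements that the organizer allows on a ballot, what is the best efficient rule that keeps the incentives of \cms?}

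\subsection{Our Contribution}

We answer this question, under the UGC and $\mathrm{NP}\ne\mathrm{RP}$, for every finite \emph{neutral} ballot format $\Gamma$. A format divides the issues into categories and lists the types of statements allowed among them. It can therefore restrict both the ballot types and the structure of the dependencies. Neutrality means that the list is closed under renaming the alternatives of an issue; for binary issues, these are the CSPs with negated literals.

We associate a number $\alpha(\Gamma)$ with each such format. In Section~\ref{sec:hard} we show that, under the two assumptions, no efficient randomized rule with ratio above $\alpha(\Gamma)$ is truthful in expectation or satisfies group participation (Theorem~\ref{thm:hard}). In Section~\ref{sec:pos} we construct, unconditionally, an efficient rule with ratio $\alpha(\Gamma)-\epsilon$ that has both properties exactly (Theorem~\ref{thm:alg}). The threshold can be computed to any precision, and it is explicit in several cases. The upper bounds below use the same two assumptions.

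\begin{itemize}
\item With one category, $\alpha(\Gamma)$ is the value of a one-dimensional moment problem (Corollary~\ref{cor:one}).
\item For the original conditional ballots, with $d$ alternatives per issue and in-degree $\Delta$, the ratio $d^{-(\Delta+1)}$ of a uniformly random outcome is optimal. This holds for truthfulness when $\Delta\ge2$ and for group participation when $\Delta\ge1$ (Corollary~\ref{cor:orig}). For $d=\Delta=2$, the ratio falls from $1/2$ without incentives \cite{zwick} to $1/8$.
\item Dividing the issues into tiers helps. For statements asking that two binary issues agree or disagree, the ratio $0.878$ is attainable without incentives \cite{gw}, and the threshold is $1/2$. If all dependencies run from a first tier of issues to a second, it rises to $\frac12+\frac1{2K_G}\in(0.780,0.799)$ (Corollary~\ref{cor:tiers}).
\end{itemize}

The reason for these results is that incentives force a rule to round a semidefinite relaxation \emph{linearly}. It is not enough for each statement to receive at least a given share of its relaxed value. The probability of each statement must be exactly an affine function of the relaxed solution.

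Several ingredients come from earlier work. Using truthfulness to make a mechanism optimize over its own range goes back to \cite{duv,dov}. Our reduction from Unique Games follows \cite{kkmo,rag08} and, most closely, the hardness of the Grothendieck problem due to Raghavendra and Steurer \cite{rs09a}. The obstacle within a single category is the one known for quadratic programs on complete graphs \cite{ammn,abhks}. Our rounding builds on the finite tables of \cite{rs09b} and on the exact bilinear schemes of Naor and Regev \cite{nr}. There are two main new steps. One is a dictatorship test with signed weights, obtained by analytic continuation, which handles statements of any arity without local consistency constraints. The other is a rounding scheme that preserves the low-order correlations up to fixed factors while exactly cancelling all the others that a voter could care about.

\section{Preliminaries}

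There are $n$ voters and $m$ issues. Every issue has the set of alternatives $D=\{1,\dots,d\}$, where $d\ge2$ is fixed, and an \emph{outcome} is a vector $x\in D^m$. We write $\Q$ for the set of probability vectors on $D$.

\subsection{Voting Format}

In an \emph{original} conditional ballot of in-degree $\Delta$ \cite{bl16,almp}, a voter lets each issue depend on at most $\Delta$ others. For each combination of their outcomes, called a \emph{premise}, she approves a possibly empty set of alternatives. Her satisfaction is the number of issues whose outcome she approves under the premise that occurs. Thus each issue contributes a $0/1$-valued function of at most $\Delta+1$ issues, and every such function can occur. A format specifies which functions are allowed.

\begin{definition}
A \emph{format} $\Gamma$ consists of a finite set of \emph{categories} and a finite nonempty set of \emph{types}. A type is a nonzero function $\psi:D^j\to\{0,1\}$, together with a category for each argument. The format is \emph{neutral} if permuting the alternatives in any one argument of a type gives a type.

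In an election, every issue has a publicly known category. A \emph{statement} applies a type to distinct issues of the prescribed categories. A \emph{ballot} $B$ is a list of at most $m$ statements, and its \emph{satisfaction} $u_B(x)$ is the number of these that are true at $x$.
\end{definition}

Throughout, $\Gamma$ is fixed and neutral, and $k\ge2$ bounds the arity of its types. A ballot may contain several statements about the same issue, which lets a voter express intensity. A ballot with one statement is an original ballot that approves nothing on the remaining issues. We return to general original ballots in Corollary~\ref{cor:orig}.

\subsection{Voting Rules and Incentives}

A \emph{profile} $P$ is a list of ballots, and $W_P$ is the sum of their satisfaction functions. The rule \cms\ maximizes $W_P$. A rule $f$ maps profiles to random outcomes. It is \emph{efficient} if it runs in randomized polynomial time, and it has \emph{ratio} $\beta$ if $\E\,W_P(f(P))\ge\beta\max_xW_P(x)$ for all $P$.

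\begin{definition}
A rule $f$ is \emph{truthful} (in expectation) if there are payments $p_i$ such that, for every voter $i$, all ballots $P_{-i}$ of the others, and all ballots $B,B'$,
\[
\E\,u_B(f(B,P_{-i}))-p_i(B,P_{-i})\ \ge\ \E\,u_B(f(B',P_{-i}))-p_i(B',P_{-i}).
\]
It satisfies \emph{group participation} if $\E\,W_T(f(P))\ge\E\,W_T(f(P\setminus T))$ for every profile $P$ and every proper subprofile $T$.
\end{definition}

Strategyproofness without money is the case $p_i=0$. Group participation involves no payments. It compares the total satisfaction of the abstainers, and it is stronger than participation for single voters.

\subsection{The Threshold of a Format}

Call $h:D^j\to\R$ \emph{pure} if it sums to zero in each argument. An example is the function $\chi$ on $D$ with $\chi(1)=1$, $\chi(2)=-1$ and all other values zero. We extend functions multilinearly to vectors in $\R^D$, by $h(q_1,\dots,q_j)=\sum_ah(a)\prod_iq_i(a_i)$.

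Every function $h$ of a set of issues has a unique decomposition $h=\sum_Sh_S$, where $h_\emptyset$ is constant and $h_S$ is a pure function of the issues in $S$. The \emph{signature} $\sigma(S)$ is the multiset of the categories in $S$. Let $\Sigma$ be the set of signatures of the nonempty sets $S$ such that $\psi_S\neq0$ for some type $\psi$. If all nonconstant components of $h$ have signatures in $\Sigma$, and $\lambda\in\R^\Sigma$, we put
\[
T_\lambda h=h_\emptyset+\sum_{S\ne\emptyset}\lambda_{\sigma(S)}h_S .
\]

Fix an integer-valued orthogonal basis $\varphi_1,\dots,\varphi_{d-1}$ of the pure functions on $D$. A \emph{monomial} is a function $\prod_{i\in S}\varphi_{a_i}(x_i)$ with $\sigma(S)\in\Sigma$. Neutrality lets voters express every monomial, with either sign.

\begin{lemma}\label{lem:express}
For every monomial $h$ and each sign, a positive integer multiple of $\pm h$, plus a constant, is the satisfaction of a list of statements. The list has bounded length and uses at most $k$ additional issues.
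\end{lemma}

\begin{proof}
Apply a suitable type $\psi$ so that $\psi_S\ne0$, where $S$ is the set of issues of $h$. Consider the group that permutes the alternatives of each argument independently. The spaces of pure functions of the different subsets of arguments are pairwise non-isomorphic irreducible representations of this group. Hence the span of the orbit of $\psi$ contains $\pm h$, and the coefficients can be taken rational. The sum of the orbit is a constant function, so adding a multiple of it makes all coefficients nonnegative. It remains to clear denominators.
\end{proof}

A \emph{vector system} on a finite set $U$, whose elements have categories, consists of a unit vector $b_0$ and a \emph{frame} for each $u\in U$. A frame is a family $(b_{u,a})_{a\in D}$ of pairwise orthogonal, possibly zero, vectors with sum $b_0$. It defines $p_u\in\Q$ by $p_u(a)=\ip{b_{u,a}}{b_0}=\|b_{u,a}\|^2$. The \emph{integral} frame for an alternative $a$ has $b_{u,a}=b_0$. For a tuple $t$ of elements of $U$ and a pure function $h$, define
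\[
\pE_{(u)}h=\sum_ah(a)p_u(a),\qquad
\pE_{(u,u')}h=\sum_{a,a'}h(a,a')\ip{b_{u,a}}{b_{u',a'}},\qquad
\pE_th=0\ \text{ if }|t|\ge3 .
\]

\begin{definition}\label{def:alpha}
A vector $\lambda\in\R^\Sigma$ is \emph{admissible} if $\lambda_\sigma=0$ whenever $|\sigma|\ge3$, and for every vector system there are jointly distributed random vectors $q_u\in\Q$, $u\in U$, such that
\begin{equation}\label{eq:adm}
\E\,h(q_{t_1},\dots,q_{t_j})=\lambda_{\sigma(t)}\,\pE_th
\end{equation}
for all pure $h$ and all tuples $t=(t_1,\dots,t_j)$, repetitions allowed, with $\sigma(t)\in\Sigma$. Let $\Lambda$ be the set of admissible vectors. The \emph{threshold} of $\Gamma$ is
\[
\alpha(\Gamma)=\max_{\lambda\in\Lambda}\ \min\{T_\lambda\psi(a):\ \psi\text{ a type},\ \psi(a)=1\}.
\]
\end{definition}

Admissibility is an inequality of Grothendieck type, stated in dual form. The next lemma shows, among other things, that the maximum exists.

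\begin{lemma}\label{lem:basic}
The set $\Lambda$ is compact and convex, and it contains $0$. Every $\lambda\in\Lambda$ has the following properties.
\begin{enumerate}
\item[(a)] $T_\lambda\psi\ge0$ for every type $\psi$.
\item[(b)] There are random $\rho_c\in[-1,1]$, one per category, with $\E\prod_{c\in\sigma}\rho_c=\lambda_\sigma$ for all $\sigma\in\Sigma$.
\item[(c)] $\lambda_{\{c,c\}}=0$ whenever $\{c,c\}\in\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take the integral frames for $a_1,\dots,a_j$; then $T_\lambda\psi(a)=\E\,\psi(q_1,\dots,q_j)$. For (b), take the integral frame for alternative $1$ in each category $c$, and let $\rho_c=\chi(q_c)$. In particular $\Lambda\subseteq[-1,1]^\Sigma$. For a fixed system, the attainable left sides of \eqref{eq:adm} form a compact convex set, which contains $0$ because the $q_u$ may be uniform. This proves the first sentence.

For (c), a unit vector $v$ gives a frame with $b_{v,1}=(b_0+v)/2$ and $b_{v,2}=(b_0-v)/2$. Use orthonormal vectors $e_1,\dots,e_N$ and all the vectors $N^{-1/2}\sum_i\pm e_i$, in category $c$. The variables $z_v=\chi(q_v)\in[-1,1]$ satisfy $\E\,z_vz_{v'}=\lambda_{\{c,c\}}\ip v{v'}$. Every linear relation among the vectors therefore holds almost surely among the variables, and so $\sum_i|z_{e_i}|\le\sqrt N$. Hence $0\le N\lambda_{\{c,c\}}=\sum_i\E\,z_{e_i}^2\le\sqrt N$ for every $N$.
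\end{proof}

\section{Intractability Results}\label{sec:hard}

A Unique Games instance is a bipartite graph with sides $V,V'$, regular on the side $V$, with a permutation $\pi_{vw}$ of $[R]$ on each edge. A labeling $\ell$ satisfies the edge $vw$ if $\pi_{vw}(\ell(w))=\ell(v)$. The UGC \cite{khot,kr} states that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish instances in which a $1-\eta$ fraction of the edges can be satisfied from those in which at most an $\eta$ fraction can.

\begin{theorem}\label{thm:hard}
Assume the UGC and $\mathrm{NP}\ne\mathrm{RP}$, and let $\Gamma$ be a neutral format. An efficient rule with ratio $\beta>\alpha(\Gamma)$ is not truthful. It also violates group participation, even on profiles with one statement per voter.
\end{theorem}

We will show that such a rule solves a promise problem: given $h$, it finds an outcome whose value under $h$ is about $\max_xT_\lambda h(x)$ or more. Call $\lambda\in[-1,1]^\Sigma$ \emph{hard} if it has a neighborhood $\mathcal O$ and a polynomial-time reduction that maps a \textsc{sat} formula to a number $s$ and a list of statements with satisfaction $h$, so that
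\begin{itemize}
\item if the formula is satisfiable, then $\max_xT_{\lambda'}h(x)\ge s+1$ for all $\lambda'\in\mathcal O$;
\item otherwise, $\max_xh(x)\le s$.
\end{itemize}

\begin{proposition}\label{prop:hard}
Under the UGC, every $\lambda\in[-1,1]^\Sigma\setminus\Lambda$ is hard.
\end{proposition}

We first derive the theorem from the proposition.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $f$ be an efficient rule with ratio $\beta>\alpha(\Gamma)$. By neutrality, the minimum in Definition~\ref{def:alpha} may be restricted to $a=\mathbf 1=(1,\dots,1)$. By the minimax theorem, there is a rational distribution $\theta$ on the types with $\psi(\mathbf 1)=1$ such that the compact set
\[
\mathcal Z=\Big\{\lambda\in[-1,1]^\Sigma:\ \sum_\psi\theta_\psi T_\lambda\psi(\mathbf 1)\ge\beta\Big\}
\]
is disjoint from $\Lambda$. Finitely many neighborhoods from Proposition~\ref{prop:hard} cover $\mathcal Z$. Given a formula, run all the corresponding reductions. Choose a polynomially bounded $M\ge k$ such that each resulting list $L$ fits on a common set of \emph{active} issues, $M$ of each category.

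\emph{Planted profiles.} For an outcome $x$ of the active issues, we define a profile $P_x$ with one statement per voter. For each type $\psi$ in the support of $\theta$, take all statements $y\mapsto\psi(\pi_1y_{i_1},\dots,\pi_jy_{i_j})$ on active issues in which each permutation $\pi_l$ sends $x_{i_l}$ to $1$. Repeat these equally often, so that they form a $\theta_\psi$ fraction of the profile. The number $n$ of voters is polynomial and independent of $x$, and $x$ satisfies all of them.

Let $P^+$ have $n$ voters for every possible statement on the active issues. We regard every $P_x$ as a subprofile of $P^+$. Put $N=2|P^+|$, and add idle issues until $m\ge|P^+|+N|L|$ for each list $L$.

\emph{Symmetrization.} Let $g$ be a uniformly random symmetry that permutes the active issues within each category and the alternatives of each active issue. Put $y^x=g^{-1}f(P_{gx})$, ignoring the idle issues. For every symmetry $g_0$, the outcomes $y^{g_0x}$ and $g_0y^x$ have the same distribution. Consequently, given the set of issues on which $y^x$ differs from $x$, its values there are independent and uniform among the other $d-1$ alternatives.

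Let $\xi_i=1$ if $y^x_i=x_i$, and $\xi_i=-1/(d-1)$ otherwise. A pure function $h_S$ then satisfies $\E\,h_S(y^x)=h_S(x)\,\E\prod_{i\in S}\xi_i$. By symmetry, the last expectation depends only on $\sigma(S)$, and not on $x$; call it $\lambda_{\sigma(S)}$. Thus
\begin{equation}\label{eq:plant}
\E\,h(y^x)=T_\lambda h(x)
\end{equation}
for every $x$ and every sum $h$ of statements on active issues. Since $W_{P_{gx}}(gy)=W_{P_x}(y)$, the ratio of $f$ gives $\E\,W_{P_x}(y^x)\ge\beta n$. By \eqref{eq:plant}, this says that $\lambda\in\mathcal Z$. Consider a reduction whose neighborhood contains $\lambda$, with output $L,h,s$. Let $gL$ be the relabeled list, which has satisfaction $h\circ g^{-1}$.

\emph{Truthfulness.} Suppose that $f$ is truthful. Let $P'_g$ have $n$ voters, all casting the ballot $B$ that consists of $N$ copies of $gL$. Move from $P_{gx}$ to $P'_g$ one voter at a time. When a voter changes from $B'$ to $B$, adding her two truthfulness inequalities shows that the change in $\E\,u_B$ is at least the change in $\E\,u_{B'}$, which is at least $-1$. Summing over the $n$ steps and dividing by $N$ gives
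\begin{equation}\label{eq:range}
\E\,h(g^{-1}f(P'_g))\ \ge\ \E\,h(y^x)-\tfrac12\ =\ T_\lambda h(x)-\tfrac12\qquad\text{for every }x .
\end{equation}

\emph{Participation.} Suppose instead that $f$ satisfies group participation. Let $P'_g$ consist of $P^+$ and one voter for each statement in $N$ copies of $gL$. The group $P'_g\setminus P_{gx}$ has total satisfaction $N\,h\circ g^{-1}$ plus a function with values in $[0,|P^+|]$. So \eqref{eq:range} holds again.

In both cases $P'_g$ does not depend on $x$, and we can sample $g^{-1}f(P'_g)$ in polynomial time. If the formula is satisfiable, the value of $h$ at this outcome has mean at least $s+\frac12$ and lies in $[0,|L|]$. It therefore exceeds $s$ with probability at least $1/(2|L|)$. If the formula is unsatisfiable, no outcome exceeds the threshold of any of the reductions. Trying all of them puts \textsc{sat} in RP.
\end{proof}

If a rule depends only on the multiset of statements cast, then the abstaining group in this proof can be merged into one ballot. For such rules, participation for single voters already limits the ratio to $\alpha(\Gamma)$.

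We turn to Proposition~\ref{prop:hard}. The usual dictatorship tests need a true distribution on the arguments of each constraint, and a vector system does not provide one. We will instead evaluate a test only under heavy noise, where hypercontractivity controls it, and extrapolate to light noise. This needs negative weights, which Lemma~\ref{lem:express} supplies.

For a Gaussian vector $Z$ with mean $\mu$ and for $r\in[0,1]$, let
\[
\N_rF(z)=\E\,F\big(\mu+\sqrt r\,(z-\mu)+\sqrt{1-r}\,(Z-\mu)\big).
\]
We have $\N_r\N_{r'}=\N_{rr'}$. Gaussian hypercontractivity \cite[Chapter~11]{od} gives $\|\N_rF(Z)\|_k\le\|F(Z)\|_2$ for $r\le1/k$.

\begin{lemma}\label{lem:extra}
For all $\gamma\in(0,\frac12]$ and $\epsilon>0$ there are finitely many $r_\nu\in[0,1/k]$ and $c_\nu\in\R$ with the following property. Let $Z_1,\dots,Z_j$, $j\le k$, be jointly Gaussian vectors of any dimensions, and let $F_1,\dots,F_j$ be measurable functions with $|F_i|\le1$. Then $B(r)=\E\prod_i\N_rF_i(Z_i)$ satisfies
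\[
\Big|B(1-\gamma)-\sum_\nu c_\nu B(r_\nu)\Big|\le\epsilon .
\]
The same inequality holds for the functions $B(r)=1$ and $B(r)=r$.
\end{lemma}

\begin{proof}
After affine changes of variables, each $Z_i$ is standard, and the cross-covariance matrices $A_{il}$ have operator norm at most $1$. Let $\bar F_i(y)=\E\,F_i(y+\sqrt{\gamma/2}\,Z_i)$. The partial derivatives of $\bar F_i$ at $y$ are scaled Hermite coefficients of $F_i(y+\sqrt{\gamma/2}\,\cdot)$. Bessel's inequality therefore bounds the Hilbert--Schmidt norm of its tensor of derivatives of order $e$:
\[
\|\nabla^e\bar F_i(y)\|^2\le e!\,(2/\gamma)^e .
\]

For $r\le1-\gamma$ we have $B(r)=\E\prod_i\bar F_i(Y_i)$, where the $Y_i$ are centered Gaussians with covariances $(1-\gamma/2)I$ and cross-covariances $rA_{il}$. By the Gaussian interpolation formula, differentiating in $r$ applies the operator $\sum_{i<l}\ip{\nabla_i}{A_{il}\nabla_l}$ inside the expectation. So $B^{(e)}(r)$ is a sum of at most $k^{2e}$ expected contractions of tensors $\nabla^{e_i}\bar F_i$, with $\sum_ie_i=2e$. No tensor is contracted with itself, so by Cauchy--Schwarz each contraction is at most the product of the norms. Hence
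\[
|B^{(e)}(r)|\le k^{2e}(2/\gamma)^e\sqrt{(2e)!}\le(4k^2/\gamma)^e\,e! .
\]
It follows that $B$ extends holomorphically, with $|B|\le2$, to the set $\Omega$ of complex numbers at distance less than $\gamma/(8k^2)$ from $[0,1-\gamma]$. So do the functions $1$ and $r$.

Put $r_\nu=1/(k\nu)$. For some $\nu_0$, every holomorphic function on $\Omega$ that is bounded by $2$ and vanishes at $r_1,\dots,r_{\nu_0}$ has modulus at most $\epsilon$ at $1-\gamma$. Otherwise Montel's theorem would give a nonzero limit vanishing at every $r_\nu$, contrary to the identity theorem. Thus evaluation at $1-\gamma$ has norm at most $\epsilon/2$ on the common kernel of these $\nu_0$ evaluations. By Hahn--Banach, it differs from a linear combination of them by a functional of norm at most $\epsilon/2$ on all bounded holomorphic functions. Take the real parts of the coefficients.
\end{proof}

We also need the invariance principle. Let $p\in\Q$ have support $D_p$. Let $G=(G^1,\dots,G^R)$ consist of independent Gaussian vectors in $\R^D$, each with the mean and covariance of the indicator vector of a sample from $p$. Extend a function $F$ on $D_p^R$ by $F(G)=\sum_zF(z)\prod_\ell G^\ell_{z_\ell}$. This preserves $L^2$ norms, and $\N_r$ corresponds to the discrete noise operator with correlation $\sqrt r$.

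For $F$ with values in $[0,1]$, the \emph{influence} of coordinate $\ell$ will mean $\E\,\mathrm{Var}_{z_\ell}(\N_{1-\gamma}F)$. Influences are convex in $F$, are at most $1$, and sum to at most $1/\gamma$. By Mossel, O'Donnell and Oleszkiewicz \cite[Theorem~3.20]{moo}, for all $p$ and all $\gamma,\delta>0$ there is a $\tau>0$, independent of $R$, such that
\begin{equation}\label{eq:moo}
\text{if all influences of $F$ are at most $\tau$, then}\quad
\E\,\mathrm{dist}\big(\N_{1-\gamma}F(G),[0,1]\big)^2\le\delta .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
By Lemma~\ref{lem:express} and scaling, it suffices to produce a constant gap for a rational combination $h$ of monomials with polynomially bounded numerators and common denominator.

\medskip\noindent
\emph{Case 1: $\lambda_\sigma\ne0$ for some $\sigma=\{c_1,\dots,c_j\}$ with $j\ge3$.}
Let $A$ be an average of signed products of three distinct $\pm1$ variables. By H\aa stad's theorem \cite{hastad}, for every $\eta>0$ it is NP-hard to distinguish $\max A\ge1-\eta$ from $\max A\le\eta$. In the second case $|A|\le\eta$ on the solid cube, since $A$ is odd and multilinear. By polarization, the symmetric trilinear form $\bar A$ of $A$ is then bounded by $9\eta/2$ on triples of points of the cube.

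Take disjoint blocks $x^1,x^2,x^3$ of issues of categories $c_1,c_2,c_3$, and single further issues $x^4,\dots,x^j$ of categories $c_4,\dots,c_j$. Put $h=\bar A(\chi(x^1),\chi(x^2),\chi(x^3))\prod_{l\ge4}\chi(x^l)$. Then $T_{\lambda'}h=\lambda'_\sigma h$. In the first case, $h$ takes values of both signs with modulus at least $1-\eta$. In the second, $h\le9\eta/2$. A small $\eta$ gives a gap for all $\lambda'$ near $\lambda$.

\medskip\noindent
\emph{Case 2: $\lambda_\sigma=0$ whenever $|\sigma|\ge3$.}
Then \eqref{eq:adm} cannot be met for some vector system on a set $U$. By separation and scaling, there are a rational number $s$ and rational pure functions $h_t$, one for each tuple $t$ with signature in $\Sigma$, such that
\begin{equation}\label{eq:sep}
\sum_th_t(q_{t_1},\dots,q_{t_j})\le s\ \text{ for all }q\in\Q^U,
\qquad
\sum_t\lambda_{\sigma(t)}\pE_th_t\ge s+11 .
\end{equation}
We will choose constants $\gamma$, $\epsilon$, $\tau$, $N_1$, the neighborhood $\mathcal O$, and $\eta$, in this order.

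\emph{The test.} Let $G_{u,a}=p_u(a)+\ip{b_{u,a}}{Z}$, where $Z$ is a standard Gaussian orthogonal to $b_0$. Then $\E\,G_{u,a}G_{u',a'}=\ip{b_{u,a}}{b_{u',a'}}$. In particular, $G_u$ has the mean and covariance of the indicator vector of a sample from $p_u$. From now on we take $R$ independent copies of the whole family, and $G_u$ denotes the $R$ copies belonging to $u$. A \emph{table} for $u$ is a map $F:D_{p_u}^R\to\Q$. For tables $F^1,\dots,F^j$ for $t_1,\dots,t_j$, put
\[
\Theta_t(F^1,\dots,F^j)=\sum_\nu c_\nu\,\E\,h_t\big(\N_{r_\nu(1-\gamma)}F^1(G_{t_1}),\dots,\N_{r_\nu(1-\gamma)}F^j(G_{t_j})\big),
\]
with $r_\nu,c_\nu$ from Lemma~\ref{lem:extra}. This is a weighted sum of the terms $h_t(F^1(z^1),\dots,F^j(z^j))$. It has three properties.

\begin{enumerate}
\item[(i)] \emph{There is a constant $C$, independent of $R$, such that $\sum_t\sup|\Theta_t|\le C$.} This follows from H\"older's inequality and hypercontractivity, since each coordinate of a table has $L^2$ norm at most $1$.

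\item[(ii)] \emph{If, for one fixed $\ell$, all tables map $z$ to the indicator vector of $z_\ell$, then $\sum_t\lambda_{\sigma(t)}\Theta_t\ge s+9$.} Only tuples with $|t|\le2$ contribute. For these, the expectation is affine in the noise parameter and equals $\pE_th_t$ at parameter $1$. By Lemma~\ref{lem:extra}, $\Theta_t$ is within $O(\epsilon)$ of its value at $(1-\gamma)^2$, and so within $O(\gamma+\epsilon)$ of $\pE_th_t$.

\item[(iii)] \emph{If one table $F_u$ is used for each $u$, and all influences of all their coordinates are at most $\tau$, then $\sum_t\Theta_t\le s+2$.} The coordinates of $\N_{1-\gamma}F_u(G_u)$ sum to $1$. So by \eqref{eq:moo}, this vector is arbitrarily close in $L^2$ to its nearest point $H_u(G_u)\in\Q$ when $\tau$ is small. By hypercontractivity and H\"older's inequality, replacing $\N_{r_\nu}\N_{1-\gamma}F_u$ by $\N_{r_\nu}H_u$ throughout changes the sum by at most $1$. By Lemma~\ref{lem:extra}, applied to each term of each $h_t$, the result is within $1$ of $\E\sum_th_t(q_{t_1},\dots,q_{t_j})$, where $q_u=\N_{1-\gamma}H_u(G_u)\in\Q$. Now use \eqref{eq:sep}.
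\end{enumerate}

\emph{The reduction.} Given a Unique Games instance, create an issue $(w,u,z,i)$ of the category of $u$, for all $w\in V'$, $u\in U$, $z\in D_{p_u}^R$ and $i\in[N_1]$. An outcome $x$ defines tables $F^{vw,i}_u$, which map $z$ to the indicator vector of $x(w,u,z\circ\pi_{vw},i)$. Put
\[
h(x)=\sum_t\E\ \Theta_t\big(F^{vw_1,i_1}_{t_1},\dots,F^{vw_j,i_j}_{t_j}\big).
\]
Here $v\in V$ is uniform, the $w_l$ are independent uniform neighbors of $v$, and the $i_l$ are uniformly random distinct indices. Because the indices are distinct, the summand for $t$ is a combination of monomials of signature $\sigma(t)$. So $T_{\lambda'}$ multiplies it by $\lambda'_{\sigma(t)}$.

For the forward direction, let $\ell$ satisfy a $1-\eta$ fraction of the edges, and put $x(w,u,z,i)=z_{\ell(w)}$. With probability at least $1-k\eta$, all sampled edges are satisfied, and the tables are those of (ii). For small $\mathcal O$ and $\eta$, properties (i) and (ii) give $T_{\lambda'}h(x)\ge s+7$ for all $\lambda'\in\mathcal O$.

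For the reverse direction, suppose that no labeling satisfies more than an $\eta$ fraction of the edges, and fix any $x$. Let $F^v_u=\E_{w,i}F^{vw,i}_u$. Making the indices independent changes $h$ by at most $2Ck^2/N_1\le1$. By multilinearity, it turns $h$ into $\E_v\sum_t\Theta_t(F^v_{t_1},\dots,F^v_{t_j})$.

Call $v$ \emph{bad} if some coordinate of some $F^v_u$ has a label of influence above $\tau$, and give $v$ that label. By convexity, for at least a $\tau/2$ fraction of its neighbors $w$, the matching label has influence at least $\tau/2$ in a coordinate of one of the tables of $w$, averaged over $i$. Each $w$ has at most $2d|U|/(\gamma\tau)$ labels of this kind. Choosing one of them at random shows that the fraction of bad vertices is at most $4d|U|\eta/(\gamma\tau^2)$. For small $\eta$, properties (i) and (iii) now give $h(x)\le s+4$.

Finally, $R$ is a constant, so the tests involve constantly many real weights. Rounding them to nearby rationals costs at most $1$ in each direction, which leaves a gap of $1$.
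\end{proof}

\section{Tractability Results}\label{sec:pos}

We first show that the bound of Theorem~\ref{thm:hard} can be approached. We then evaluate it for the two kinds of restrictions that a format can impose.

\subsection{A Rule that Approaches the Threshold}

\begin{theorem}\label{thm:alg}
For every neutral format $\Gamma$ and every $\epsilon>0$, there is an efficient rule with ratio $\alpha(\Gamma)-\epsilon$ that satisfies group participation and is truthful, with payments computable in polynomial time.
\end{theorem}

Let $J$ be the set of monomials on the $m$ issues; it has polynomial size. The \emph{moment vector} of a lottery over outcomes lists the expectations of the monomials. Let $X$ be the Gram matrix of a vector system on the issues. We write $y^\lambda(X)\in\R^J$ for the vector whose entry at a monomial $h$ on a tuple $t$ is $\lambda_{\sigma(t)}\pE_th$. It is linear in $X$.

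For $\lambda\in\Lambda$, the definition guarantees a lottery with moment vector $y^\lambda(X)$, but gives no efficient way to sample it. A small constant error in the moments would also be too much, since a voter could exploit it. The next lemma deals with both problems. We describe it in real arithmetic and treat precision afterwards.

\begin{lemma}\label{lem:round}
For every $\epsilon\in(0,1)$ there is a finite vector system $U^*$, with algebraic coordinates, that has the following property. Suppose that $\lambda$ vanishes on the signatures $\{c,c\}$ and on those of size at least $3$, and that we are given a finitely supported solution of \eqref{eq:adm} for $U^*$. Then, for any vector system with Gram matrix $X$, we can sample in polynomial time from a lottery with moment vector $(1-\epsilon)y^\lambda(X)$.
\end{lemma}

\begin{proof}
Let $\eta>0$ be small in terms of $\Gamma$ and $\epsilon$, and let $K\ge d$ be large in terms of $\eta$. Take a finite $\eta$-net of the frames in $\R^{1+K}$ with $b_0=(1,0,\dots,0)$, including the integral frames. Let $U^*$ contain one copy of this net for each category. Its integral frames supply variables $\rho_c$ as in Lemma~\ref{lem:basic}(b).

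\emph{Rounding by the table.} Write the given vectors as $b_{i,a}=(p_i(a),b^\perp_{i,a})$, with first coordinate along $b_0$. Let $\Pi$ be a matrix with $K$ rows and $4$-wise independent entries $\pm K^{-1/2}$, drawn from a sample space of polynomial size. Put $b'_{i,a}=(p_i(a),\Pi b^\perp_{i,a})$. Inner products are preserved in expectation, and each has variance at most $2/K$.

Fix an issue $i$. Let $A$ and $A'$ be the Gram matrices of its $d$ vectors $b^\perp_{i,a}$ before and after the projection. The projected vectors are the columns of $O\sqrt{A'}$ for some isometry $O$. The columns of $O\sqrt A$, preceded by the coordinates $p_i(a)$, form a frame. By the Powers--St\o rmer inequality, $\|\sqrt A-\sqrt{A'}\|_F^2$ is at most the trace norm of $A-A'$, whose mean is $O(K^{-1/2})$. Hence the frame $\tilde b_i$ of the net nearest to $b'_i$ satisfies
\[
\E_\Pi\|\tilde b_{i,a}-b'_{i,a}\|^2=O(\eta^2).
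\]

Sample $\Pi$, and independently sample $(q_u)_{u\in U^*}$. Then draw each $x_i$ independently from the vector $q_u$ that belongs to the frame $\tilde b_i$ and the category of $i$. By \eqref{eq:adm}, the moment vector is $y^\lambda(\tilde X)$, where $\tilde X$ is the average over $\Pi$ of the Gram matrices of the frames $\tilde b_i$.

\emph{The error.} The difference $y^\lambda(X)-y^\lambda(\tilde X)$ is supported on a bounded number $N_2$ of blocks. A block is given either by a signature $\{c\}$ and a basis function, or by a signature $\{c,c'\}$ with $c\ne c'$ and a basis function for each of the two categories. If there are no blocks, the uniform lottery proves the lemma.

Fix a block, and let $\varphi$ denote its basis function for the category of $i$. Put $v_i=\sum_a\varphi(a)b'_{i,a}$ and $\tilde v_i=\sum_a\varphi(a)\tilde b_{i,a}$. As functions of $\Pi$, these are explicit vectors of polynomial dimension. Their $L^2$ norms are $O(1)$, and $\|v_i-\tilde v_i\|=O(\eta)$. In a block of the first kind, the entries of the error are $\lambda_{\{c\}}e_i$ with $e_i=O(\eta)$. In a block of the second kind they are $\lambda_{\{c,c'\}}e_{il}$, where
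\[
e_{il}=\big\langle\big(\eta^{-1/2}(v_i-\tilde v_i),\ \eta^{1/2}\tilde v_i\big),\ \big(\eta^{1/2}v_l,\ \eta^{-1/2}(v_l-\tilde v_l)\big)\big\rangle
\]
is an inner product of vectors of norm $O(\sqrt\eta)$.

\emph{Correcting the error.} We use Krivine's rounding \cite{krivine,an}. Given two families of vectors of norm at most $1$, it efficiently samples unbiased signs whose correlations across the two families are exactly $\frac2\pi\ln(1+\sqrt2)$ times the inner products. Put $\omega=(1-\epsilon)N_2/\epsilon$. For a block of the second kind, scaling these signs gives random numbers $s_i=O(\sqrt{\omega\eta})$ with $\E\,s_i=0$ and $\E\,s_is_l=\omega e_{il}$ across the two categories. For a block of the first kind, let $s_i=\omega e_i$.

Sample $(\rho_c)$ independently of the $s_i$, and then draw the issues independently. An issue $i$ of a category $c$ of the block gets the density
\begin{equation}\label{eq:density}
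1+\rho_c\,s_i\,\varphi(x_i)/\E\varphi^2
\end{equation}
with respect to the uniform distribution, and all other issues are uniform. These densities are nonnegative when $\eta$ is small.

A monomial on a set $S$ has expectation zero unless all its categories and basis functions are those of the block. In that case its expectation is $\lambda_{\sigma(S)}\E\prod_{i\in S}s_i$. By the assumption on $\lambda$, and because $\E\,s_i=0$ in blocks of the second kind, this vanishes outside the block. Inside the block it is $\omega$ times the error. Now use the table with probability $1-\epsilon$, and each correction with probability $\epsilon/N_2$. The resulting moment vector is $(1-\epsilon)y^\lambda(X)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We take $\epsilon$ rational and obtain ratio $\alpha(\Gamma)-O(\epsilon)$. Fix a nonnegative rational $\alpha'\in[\alpha(\Gamma)-\epsilon,\alpha(\Gamma)]$. By Lemma~\ref{lem:basic} and Carath\'eodory's theorem, there are $\lambda$ and a table as in Lemma~\ref{lem:round} such that $T_\lambda\psi\ge\alpha'\psi$ for all types. These are finitely many polynomial conditions with algebraic coefficients, so they have an algebraic solution. We build that solution into the rule.

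Write $W_P=w_0+\sum_{h\in J}w_hh$. Here $w_0\ge0$, and $w$ lies in the lattice $N_0^{-1}\mathbb Z^J$ for a constant integer $N_0$. There is a constant $\kappa>0$ such that, for each $h\in J$ and $|z|\le\kappa$, the function $1+zh/\E h^2$ is a density. Its moment vector is $z$ at $h$ and zero elsewhere. Let $\vartheta(z)=z/(1+|z|)$. The rule depends on the profile only through $w$, and works as follows.
\begin{enumerate}
\item With probability $1-\epsilon$, find a vector system $X$ that maximizes $w\cdot y^\lambda(X)$, and round it by Lemma~\ref{lem:round}.
\item With probability $\epsilon$, choose $h\in J$ uniformly, and use the above density with $z=\kappa\vartheta(w_h)$.
\end{enumerate}

The first step solves a semidefinite program. Put $\mu(w)=2+m+\|w\|_\infty$ and $\zeta(w)=\mu(w)^{-\iota}$, for a large constant $\iota$. In polynomial time we can deterministically find a feasible $X$ within $\zeta(w)$ of the optimum. We can also carry out the arithmetic and the sampling so that the actual moment vector $y(w)$ is within $\zeta(w)$, in each coordinate, of
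\[
(1-\epsilon)^2y^\lambda(X)+\frac{\epsilon\kappa}{|J|}\big(\vartheta(w_h)\big)_{h\in J}.
\]

\emph{Ratio.} The integral system of an optimal outcome $x$ has value $T_\lambda W_P(x)\ge\alpha'W_P(x)$, counting the constant $w_0$. Also $w_h\vartheta(w_h)\ge0$. So the expected satisfaction is at least $(1-\epsilon)^2\alpha'W_P(x)-\zeta(w)(1+\|w\|_1)$. This suffices, because $W_P(x)\ge1$ unless all ballots are empty.

\emph{Incentives.} Define
\[
\Phi(w)=(1-\epsilon)^2\max_Xw\cdot y^\lambda(X)+\frac{\epsilon\kappa}{|J|}\sum_{h\in J}\int_0^{w_h}\vartheta(z)\,dz .
\]
For lattice points $w,w'$, considering the half of the interval farther from $w_h$ gives
\[
\int_{w_h}^{w'_h}\big(\vartheta(z)-\vartheta(w_h)\big)\,dz\ \ge\ \frac{|w'_h-w_h|}{4N_0(2+|w_h|)^2}.
\]
The system chosen for $w$ is also feasible for $w'$. The numerical errors amount to at most $\zeta(w)(1+\|w'-w\|_1)$, and $\|w'-w\|_1\ge1/N_0$ when $w'\ne w$. Hence there is a constant $\iota_0$ such that, for all large $\iota$,
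\begin{equation}\label{eq:subgrad}
\Phi(w')\ \ge\ \Phi(w)+(w'-w)\cdot y(w)+\mu(w)^{-\iota_0}\qquad\text{whenever }w'\ne w .
\end{equation}
Adding \eqref{eq:subgrad} to the same inequality with $w$ and $w'$ exchanged gives $(w'-w)\cdot(y(w')-y(w))\ge0$. This is group participation.

For truthfulness, a voter whose reported ballot has coefficient vector $v$ is charged the VCG-type payment $v\cdot y(w)-\Phi(w)+\Phi(w-v)$. Let $v'$ be her true vector, and let $w'=w-v+v'$. Up to terms independent of her report, her utility is $\Phi(w)+(w'-w)\cdot y(w)$. By \eqref{eq:subgrad}, reporting $v\ne v'$ loses at least $\mu(w)^{-\iota_0}$, and a report with $v=v'$ changes nothing. Ballots have $\|v\|_1=O(m)$, so the payment can be computed within $O(m\zeta(w))$, and $\mu(w)$ and $\mu(w')$ are within a constant factor of each other. For large $\iota$, the errors in the two payments are smaller than the loss.
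\end{proof}

\begin{observation}
The threshold $\alpha(\Gamma)$ can be computed to any given precision. Indeed, the lottery of Lemma~\ref{lem:round} draws the issues independently from random probability vectors, and its analysis also covers tuples with repetitions. So $(1-\epsilon)\lambda\in\Lambda$ for every $\lambda$ satisfying the hypothesis of that lemma. Optimizing over these $\lambda$ is a finite semialgebraic problem, whose value lies between $\alpha(\Gamma)$ and $\alpha(\Gamma)/(1-\epsilon)$.
\end{observation}

\subsection{Restricting the Ballot Types}

Suppose first that there is only one category, as in an ordinary CSP. A signature is then just a size. In this case the semidefinite program reduces to an issue-by-issue count, and the rounding adds enough noise to cancel every dependency.

For a random $\rho\in[-\frac1{d-1},1]$, a \emph{$\rho$-copy} of a tuple $a$ is obtained as follows. First draw $\rho$. Then, independently for each $i$, keep $a_i$ with probability $(1+(d-1)\rho)/d$, and otherwise replace it by a uniformly random different alternative.

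\begin{corollary}\label{cor:one}
For a neutral format with one category,
\[
\alpha(\Gamma)=\max_\rho\ \min_{\psi(a)=1}\ \Pr[\psi\text{ holds at a $\rho$-copy of }a],
\]
where $\rho$ ranges over the random variables in $[-\frac1{d-1},1]$ with $\E\rho^j=0$ for all $j\in\Sigma\setminus\{1\}$. If $\Sigma$ contains an even number, then $\alpha(\Gamma)=\min_\psi\psi_\emptyset$, the ratio of a uniformly random outcome.
\end{corollary}

\begin{proof}
The probability in the statement is $T_\lambda\psi(a)$ for $\lambda_j=\E\rho^j$. By Lemma~\ref{lem:basic}(c), an admissible $\lambda$ has $\lambda_j=0$ for all $j\ge2$. Applying \eqref{eq:adm} to the integral frame for alternative $1$ shows that $\rho=(dq(1)-1)/(d-1)$ satisfies $\E\rho^j=\lambda_j$ for all $j\in\Sigma$. Conversely, given $\rho$ as in the statement, the vectors $q_u(a)=\rho\,p_u(a)+(1-\rho)/d$ satisfy \eqref{eq:adm}. If an even moment vanishes, then $\rho=0$.
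\end{proof}

For example, let $d=2$ and let each statement ask for a majority of three literals. In $\pm1$ notation the type is $\frac12+\frac14(x+y+z-xyz)$, so $\Sigma=\{1,3\}$. Since $3\rho-4\rho^3\le1$ on $[-1,1]$, the condition $\E\rho^3=0$ gives $\E\rho\le\frac13$. Equality holds when $\rho=-1$ with probability $\frac19$ and $\rho=\frac12$ otherwise. Hence $\alpha(\Gamma)=\frac7{12}$.

When all types are allowed, no advantage remains. This holds even if each voter makes only one statement per issue.

\begin{corollary}\label{cor:orig}
Assume the UGC and $\mathrm{NP}\neq\mathrm{RP}$, and consider original conditional ballots of fixed in-degree $\Delta$. The ratio $d^{-(\Delta+1)}$ of a uniformly random outcome is optimal among efficient rules that satisfy group participation if $\Delta\ge1$, and among efficient truthful rules if $\Delta\ge2$.
\end{corollary}

\begin{proof}
For participation, apply Theorem~\ref{thm:hard} and Corollary~\ref{cor:one} to the format of all types of arity at most $\Delta+1$. Only ballots with one statement are needed.

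For truthfulness, suppose that the ratio is $\beta>d^{-(\Delta+1)}$. Repeat the proof of Theorem~\ref{thm:hard}, building the planted profiles from the type of arity $\Delta+1$ that holds only at $\mathbf 1$. Let $A$ be the fraction of active issues on which $y^x$ agrees with $x$. The ratio gives $\E A^{\Delta+1}\ge\beta-O(1/M)$. Hence, for large $M$,
\[
\lambda_2=\E\Big(\frac{dA-1}{d-1}\Big)^2-O(1/M)\ge\delta
\]
for some constant $\delta>0$. For the format of all types of arity $2$, the compact set $\{\lambda\in[-1,1]^2:\lambda_2\ge\delta\}$ is disjoint from $\Lambda$ by Lemma~\ref{lem:basic}(c). We use it in place of $\mathcal Z$.

It remains to write the ballot $B$, which now consists of statements of arity $2$, as an original ballot. Give each statement its own idle issue, and let that issue depend on the two issues of the statement. The voter approves all its alternatives if the statement holds, and none otherwise. This ballot has in-degree $2$ and satisfaction $u_B$.
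\end{proof}

\subsection{Restricting the Structure of Dependencies}

The obstacle in Corollary~\ref{cor:orig} comes from dependencies within a category. The organizer can forbid these in advance, for instance by separating major projects from the smaller decisions that may depend on them. Like the restrictions of \cite{almp}, this one can be checked on each ballot separately. It places no limit on the number of voters or on the treewidth of their combined dependencies.

Recall that Grothendieck's constant $K_G$ is the least $K$ such that $\sum_{i,l}A_{il}\ip{v_i}{v'_l}\le K\max\sum_{i,l}A_{il}z_iz'_l$ for all real matrices $A$ and all unit vectors $v_i,v'_l$, where the maximum is over $z_i,z'_l\in[-1,1]$. It satisfies $1.676<K_G<1.783$; see \cite{kn}.

\begin{corollary}\label{cor:tiers}
Let $\Gamma$ be a neutral format whose types have arity at most $2$ and never link two issues of the same category.
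\begin{enumerate}
\item[(a)] For some $\delta>0$ we have $\alpha(\Gamma)\ge\delta+(1-\delta)\min_\psi\psi_\emptyset$. So, unless all types are constant, the rule of Theorem~\ref{thm:alg} with small $\epsilon$ has a better ratio than a uniformly random outcome.
\item[(b)] Let $d=2$, let there be two categories, and let the types ask that an issue of the second category agree, or disagree, with an issue of the first. Then $\alpha(\Gamma)=\frac12+\frac1{2K_G}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), it suffices by convexity to show that a positive multiple of each unit vector of $\R^\Sigma$ is admissible, because then $(\delta,\dots,\delta)\in\Lambda$ for some $\delta>0$. For a signature $\{c\}$, take $q_u=p_u$ in category $c$ and uniform vectors elsewhere. For $\{c,c'\}$, choose a basis function $\varphi$ for each of the two categories, independently and uniformly. Apply Krivine's rounding to the vectors $\sum_a\varphi(a)b_{u,a}$, scaled by a small constant, and use the densities \eqref{eq:density} with $\rho_c=\rho_{c'}=1$.

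For (b), the types are $\frac12(1\pm\chi(x_i)\chi(x_l))$, so $\lambda$ is a single number. Frames correspond to the unit vectors $v_u=b_{u,1}-b_{u,2}$. Admissibility asks for random $z_u\in[-1,1]$ with $\E\,z_uz_{u'}=\lambda\ip{v_u}{v_{u'}}$ across the two categories. By separation, this is possible for all systems exactly when $|\lambda|\le1/K_G$. Finally, $T_\lambda\psi(a)=(1+\lambda)/2$ whenever $\psi(a)=1$.
\end{proof}

Part (b) completes a comparison of three formats. If voters may only ask that two binary issues agree, their ballots are group-dichotomous, and \cms\ itself is efficient \cite{almp}. If they may also ask, like Irene, that two issues disagree, the threshold drops to $1/2$ by Corollary~\ref{cor:one}. Arranging the issues in two tiers raises it above $0.78$.

\section{Conclusions and Future Work}

For every finite neutral format, truthfulness and group participation lead to the same approximation threshold, assuming the UGC and $\mathrm{NP}\ne\mathrm{RP}$. A single rule approaches it and has both properties. The threshold is determined by which correlations of a semidefinite relaxation can be reproduced exactly, up to fixed factors. For an organizer, this gives a way to compare ballot formats before an election is held.

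Three questions remain open here. The first is a classification of all formats that are not neutral, where Lemma~\ref{lem:express} is unavailable. The second concerns truthfulness for original ballots with $\Delta=1$. There each voter's own optimization problem is easy, so our argument does not apply. The difficulty resembles the question of Dobzinski and Vondr\'ak \cite{dov} on valuations with efficient demand queries. The third is the best ratio under participation for single voters, for rules that use more than the multiset of statements cast.

\begin{thebibliography}{99}
\small

\bibitem{ammn} N.~Alon, K.~Makarychev, Y.~Makarychev, and A.~Naor. Quadratic forms on graphs. \emph{Inventiones Mathematicae}, 163, 2006.

\bibitem{an} N.~Alon and A.~Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM Journal on Computing}, 35, 2006.

\bibitem{almp} G.~Amanatidis, M.~Lampis, E.~Markakis, and G.~Papasotiropoulos. On the tractability landscape of the conditional minisum approval voting rule. arXiv:2412.09005, 2024.

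\bibitem{abhks} S.~Arora, E.~Berger, E.~Hazan, G.~Kindler, and M.~Safra. On non-approximability for quadratic programs. In \emph{FOCS}, 2005.

\bibitem{bl16} N.~Barrot and J.~Lang. Conditional and sequential approval voting on combinatorial domains. In \emph{IJCAI}, 2016.

\bibitem{bbh} F.~Brandl, F.~Brandt, and J.~Hofbauer. Welfare maximization entices participation. \emph{Games and Economic Behavior}, 114, 2019.

\bibitem{bmpp} M.~Brill, E.~Markakis, G.~Papasotiropoulos, and J.~Peters. Proportionality guarantees in elections with interdependent issues. In \emph{IJCAI}, 2023.

\bibitem{dov} S.~Dobzinski and J.~Vondr\'ak. The computational complexity of truthfulness in combinatorial auctions. In \emph{EC}, 2012.

\bibitem{dry} S.~Dughmi, T.~Roughgarden, and Q.~Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. In \emph{STOC}, 2011.

\bibitem{duv} S.~Dughmi and J.~Vondr\'ak. Limitations of randomized mechanisms for combinatorial auctions. In \emph{FOCS}, 2011.

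\bibitem{fj} U.~Feige and S.~Jozeph. Oblivious algorithms for the maximum directed cut problem. \emph{Algorithmica}, 71, 2015.

\bibitem{gw} M.~Goemans and D.~Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{Journal of the ACM}, 42, 1995.

\bibitem{hastad} J.~H\aa stad. Some optimal inapproximability results. \emph{Journal of the ACM}, 48, 2001.

\bibitem{khot} S.~Khot. On the power of unique 2-prover 1-round games. In \emph{STOC}, 2002.

\bibitem{kkmo} S.~Khot, G.~Kindler, E.~Mossel, and R.~O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? \emph{SIAM Journal on Computing}, 37, 2007.

\bibitem{kn} S.~Khot and A.~Naor. Grothendieck-type inequalities in combinatorial optimization. \emph{Communications on Pure and Applied Mathematics}, 65, 2012.

\bibitem{kr} S.~Khot and O.~Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. \emph{Journal of Computer and System Sciences}, 74, 2008.

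\bibitem{krivine} J.-L.~Krivine. Sur la constante de Grothendieck. \emph{C.~R.~Acad.~Sci.~Paris S\'er.~A-B}, 284, 1977.

\bibitem{ls11} R.~Lavi and C.~Swamy. Truthful and near-optimal mechanism design via linear programming. \emph{Journal of the ACM}, 58, 2011.

\bibitem{mp20} E.~Markakis and G.~Papasotiropoulos. Computational aspects of conditional minisum approval voting in elections with interdependent issues. In \emph{IJCAI}, 2020.

\bibitem{mp21} E.~Markakis and G.~Papasotiropoulos. Winner determination and strategic control in conditional approval voting. In \emph{IJCAI}, 2021.

\bibitem{moo} E.~Mossel, R.~O'Donnell, and K.~Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Annals of Mathematics}, 171, 2010.

\bibitem{moulin} H.~Moulin. Condorcet's principle implies the no show paradox. \emph{Journal of Economic Theory}, 45, 1988.

\bibitem{nr} A.~Naor and O.~Regev. Krivine schemes are optimal. \emph{Proceedings of the AMS}, 142, 2014.

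\bibitem{od} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{pss} C.~Papadimitriou, M.~Schapira, and Y.~Singer. On the hardness of being truthful. In \emph{FOCS}, 2008.

\bibitem{rag08} P.~Raghavendra. Optimal algorithms and inapproximability results for every CSP? In \emph{STOC}, 2008.

\bibitem{rs09a} P.~Raghavendra and D.~Steurer. Towards computing the Grothendieck constant. In \emph{SODA}, 2009.

\bibitem{rs09b} P.~Raghavendra and D.~Steurer. How to round any CSP. In \emph{FOCS}, 2009.

\bibitem{zwick} U.~Zwick. Approximation algorithms for constraint satisfaction problems involving at most three variables per constraint. In \emph{SODA}, 1998.

\end{thebibliography}

\end{document}
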